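# Exact Anytime-Constrained Control in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a smoothed analysis of Markov decision processes whose cumulative costs must stay within budget at all times, almost surely. In the worst case these problems are NP-hard, and efficient algorithms give up either value or feasibility. We show that inverse-polynomial noise removes both losses. For any fixed number $d$ of constraints, if the rewards and $d-1$ of the cost functions are perturbed, an agent can play an exactly optimal, exactly feasible policy in smoothed polynomial time. With one constraint, noise on the rewards alone gives expected polynomial time. If only the costs are perturbed, quasi-polynomial time suffices. Leaving two of the $d+1$ functions unperturbed keeps the problem NP-hard. We also show that the agent must compute as it acts. With one constraint and all rewards and costs perturbed, an optimal policy has a small description with high probability, yet producing one is #P-hard. Thus the Beier–Vöcking principle, that pseudo-polynomial problems are smoothed polynomial, extends to acting optimally but not to writing down an optimal policy.

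## 1 INTRODUCTION

Let $M$ be a constrained Markov decision process (cMDP) with $d$ resources and budget vector $B$. Under the *anytime constraints* of McMahan and Zhu (2024), the agent maximizes expected reward while every partial sum of its costs stays at most $B$ with probability one. For example, a delivery drone must never drain its battery or overheat its motors, whatever the wind does. Recharging and cooling are negative costs.

This problem is NP-hard for $d=1$, and for $d=2$ even feasibility is NP-hard. However, both reductions hide their difficulty in the low-order digits of the input. In the drone example those digits are measurement noise. The first open question of McMahan and Zhu is whether a smoothed analysis gives a better outlook.

For deterministic problems there is a general answer. Beier and Vöcking (2006) showed that noise separates the best solution from its competitors by an inverse-polynomial gap, so a rounded instance reveals the exact optimum. Policies have no such gap. Changing an action at an exponentially unlikely history changes the value by exponentially little. Moreover, the agent can face exponentially many remaining budgets, and at some of them two actions can be almost tied. Which budgets it actually faces depends on the same noise that should break the ties.

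**Our Contributions.** We show that the optimal policy rarely visits its own hard decisions. Call the reward and the $d$ cost coordinates the *criteria*. Each criterion is either perturbed or adversarial. Probabilities and budgets are always adversarial. For fixed $d$, the complexity of playing an exactly optimal policy for a whole episode is as follows.

| Adversarial criteria | Complexity |
|---|---|
| none, or one cost | smoothed polynomial (Theorem 1) |
| the reward only | smoothed quasi-polynomial (Theorem 2) |
| two or more | NP-hard (Proposition 1) |

Both upper bounds come from one algorithm, which never plays a wrong action. The first rests on a *sequential isolation lemma*, in which convexity replaces a union bound over histories. The second rests on a multiscale counting argument.

We then show that the guarantee cannot be extended from the episode that occurs to all episodes at once. Producing a circuit for an optimal policy is #P-hard even after perturbation (Theorem 3), although small circuits exist (Proposition 2).

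### 1.1 Related Work

**Anytime Constraints.** For fixed $d$, McMahan and Zhu (2024) give a pseudo-polynomial exact algorithm and a polynomial algorithm that overspends by $\epsilon$. McMahan (2024) gives a feasible, $\epsilon$-optimal scheme for one constraint. McMahan (2025) extends the overspending guarantee to a broad class of constraints. Our subroutine combines cost rounding from the first paper with value rounding, as in the second and in Halman et al. (2014).

**Smoothed Analysis.** Smoothed analysis is due to Spielman and Teng (2004). From Beier and Vöcking (2006) we take the bounded-density model, the use of one-sided "loser" gaps, and the idea of refining precision until the answer is certified. Their winner gap is a continuous form of the isolation lemma of Mulmuley et al. (1987). Smoothed results for sequential problems include lower bounds for policy iteration (Christ and Yannakakis, 2023) and algorithms for deterministic games (Loff and Skomra, 2026; Asadi et al., 2026). There, optimal policies are memoryless, so only polynomially many decisions matter. In reinforcement learning, rarity of small action gaps is a familiar assumption (Farahmand, 2011). We derive it from noise.

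**Average-Case Hardness.** Theorem 3 combines planting in dense subset sums (Impagliazzo and Naor, 1996) with polynomial interpolation (Lipton, 1991), in the short-step form used by Aaronson and Arkhipov (2013).

## 2 SMOOTHED ANYTIME CONSTRAINTS

**The Model.** A cMDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_0$, and budget $B\in\mathbb Q^d$. A *move* is a triple $x=(h,s,a)$. It has a mean reward $r_x\in[0,1]$, a transition law, and a cost law with at most $n$ atoms $c_{x,j}\in[-1,1]^d$, each of positive probability. All probabilities are rational. An *outcome* of $x$ is a pair $(j,s')$ of positive probability. Put $m:=HSAnd$.

**Interaction Protocol.** A history $\tau_h$ lists the actions and outcomes before time $h$, and $c(\tau_h)$ is its cumulative cost. Since a history records indices of atoms, it keeps its meaning when their values change. We generate an episode from a *seed* $\omega$, which draws one outcome for every move independently. This gives the usual law, because an episode uses each move at most once.

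**Optimal Solutions.** A policy is *feasible* if $c(\tau_{h+1})\le B$ for all $h\in[H]$ almost surely. For a remaining budget $b\in\mathbb R^d$, set $V_{H+1}:=0$, $V_h(s,b):=\max_aQ_h(s,b,a)$, and

$$
Q_h(s,b,a):=\begin{cases}r_x+\mathbb E_{j,s'}\,V_{h+1}(s',b-c_{x,j})&\text{if }c_{x,j}\le b\text{ for all }j,\\-\infty&\text{otherwise.}\end{cases}\tag{BE}
$$

For $\tau$ ending at $(h,s)$, write $Q(\tau,a;B):=Q_h(s,B-c(\tau),a)$, and define $V(\tau;B)$ likewise. Both are nondecreasing in $B$. We compare scores of different actions by $\succ$: the larger score wins, and ties, including ties at $-\infty$, go to the action of smaller index. Let $\pi_B$ play the winner among the scores $Q(\tau,\cdot\,;B)$.

By McMahan and Zhu (2024, Lemma 3 and Theorem 3), a feasible policy exists exactly when $V(\tau_1;B)>-\infty$. In that case we call $B$ feasible, $V(\tau_1;B)$ is the optimal value, and $\pi_B$ is an optimal feasible policy.

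**Perturbations.** Each entry of a *perturbed* criterion is drawn independently from a density bounded by $\phi\ge1$ on its allowed range. Uniform noise of width $1/\phi$ is an example. Entries of an *adversarial* criterion are rational. An adversary fixes the densities and all rational data before the draw. Algorithms read perturbed entries one binary digit at a time. We let $|M|$ be $m$ plus the bit length of the rational data, and let $v\in\{0,1\}^d$ indicate the perturbed cost coordinates.

**Definition 1 (Exact Controller).** An *exact controller* is an algorithm that, with probability one, decides whether $B$ is feasible and, if so, plays an episode of an optimal feasible policy. Let $T$ be its total computation time. It runs in *smoothed polynomial time* if

$$\Pr[T>\mathrm{poly}(|M|,\phi,1/\delta)]\le\delta\quad\text{for all }\delta\in(0,1).$$

The probability is over the perturbation and the episode. Smoothed quasi-polynomial time is defined likewise.

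When transitions and costs are deterministic, the episode is the entire solution, and this is the notion of Beier and Vöcking.

**Intractability.** The known reductions use only two criteria, so noise on the others cannot help.

**Proposition 1 (Two Adversarial Criteria).** *If at least two criteria are adversarial, a smoothed (quasi-)polynomial exact controller gives randomized (quasi-)polynomial algorithms for all of NP.*

## 3 CERTIFIED CONTROL

From now on, at most one criterion is adversarial. Our controller brackets each $Q$-value and acts once one bracket lies above all the others.

**Shifts.** Equation (BE) has the following *shift property*. In $Q_h(s,b,a)$, adding a vector to $b$ has the same effect as subtracting it from every atom of the move $(h,s,a)$. So noise on costs acts like noise on budgets. Let $\Psi(B):=1+V(\tau_1;B)$ if $B$ is feasible, and $\Psi(B):=0$ otherwise.

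**Lemma 1 (Shifts).** *Let $Z\in\mathbb R^k$ have independent coordinates with densities at most $\psi$. If $f:\mathbb R^k\to[0,C]$ is nonincreasing in each coordinate and $t\ge0$, then*

$$\mathbb E[f(Z-t\mathbf 1)-f(Z)]\le k\psi Ct.$$

*In particular, $\mathbb E[\Psi(B+\epsilon v)-\Psi(B-\epsilon v)]\le4m\phi\epsilon$ for all $\epsilon\ge0$.*

**Brackets.** Pessimistic and optimistic rounding give lower and upper bounds. Let $\rho=1$ if the reward is perturbed and $\rho=0$ otherwise.

**Lemma 2 (Brackets).** *Let $\eta\in\{\frac12,\frac14,\dots\}$ and $B^\pm:=B\pm\eta^2v$. In time*

$$\mathrm{poly}(|M|,\log\tfrac1\eta)\cdot(5H^2/\eta^2)^{\|v\|_1}\cdot\min\{1/\eta,2^m\}$$

*one can tabulate functions $L_\eta,U_\eta$ such that, for all $\tau$ and $a$,*

$$Q(\tau,a;B^-)-\rho\eta\le L_\eta(\tau,a)\le Q(\tau,a;B)\le U_\eta(\tau,a)\le Q(\tau,a;B^+)+\rho\eta.$$

*Each evaluation takes time $\mathrm{poly}(|M|,\log\frac1\eta)$.*

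Call $a$ *certified* at $\tau$ if $L_\eta(\tau,a)\succ U_\eta(\tau,a')$ for every $a'\ne a$. A certified action equals $\pi_B(\tau)$.

> **Algorithm 1: Certified Control**
>
> 1. Set $\eta\gets1/2$.
> 2. While $\max_aL_\eta(\tau_1,a)=-\infty$: return "Infeasible" if $\max_aU_\eta(\tau_1,a)=-\infty$, and otherwise halve $\eta$.
> 3. For $h=1,\dots,H$: halve $\eta$ until some action is certified at $\tau_h$, play it, and observe $\tau_{h+1}$.

Every verdict and action of Algorithm 1 is correct. Only its running time depends on the noise, and it does not need to know $\phi$.

### 3.1 Complexity Analysis

Say that $\tau$ is a *$g$-near tie* for $B$ if $Q(\tau,a;B)\ge V(\tau;B)-g$ for some $a\ne\pi_B(\tau)$.

**Lemma 3 (Sequential Isolation).** *Fix any costs and any feasible budget $B$, and let the reward be perturbed. For every $g>0$, the episode of $\pi_B$ contains a $g$-near tie with probability at most $4HSA\phi g$.*

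The number of histories does not appear in this bound. The optimal value is convex in each reward $r_x$, with slope between $0$ and $1$. Near ties involving $x$ force this slope to rise in proportion to their total probability, and it can rise by at most $1$ overall.

We apply Lemma 3 at the budget $B^+$. Lemma 1 says that $B^-$ has almost the same value. A coupling then shows that the two budgets usually produce the same episode, with a certificate at every step.

**Theorem 1 (Exact Control).** *Suppose the reward and at least $d-1$ cost coordinates are perturbed. Then Algorithm 1 is an exact controller, and with probability at least $1-\delta$,*

$$T\le(|M|\phi/\delta)^{O(d)}.$$

*If $d=1$ and the cost is adversarial, then $\mathbb E\,T\le\phi\cdot\mathrm{poly}(|M|)$.*

Isolation also strengthens any planning or learning method that returns a feasible, near-optimal policy.

**Corollary 1 (Stability).** *In the setting of Lemma 3, let $\pi$ be a feasible policy within $\gamma>0$ of the optimal value, chosen in any way from $M$. On a common seed, $\pi$ and $\pi_B$ produce the same episode with probability at least $1-4\sqrt{HSA\phi\gamma}$.*

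## 4 ADVERSARIAL REWARDS

Now let all costs be perturbed and the reward be adversarial. Value gaps can then be exponentially small, and the optimal value is not convex in the costs. We therefore measure gaps in units of budget.

**Definition 2 (Close Call).** Playing $a$ at $\tau$ is a *$t$-close call* for $B$ if some *rival* $a'\ne a$ loses to $a$ but would win with $t$ more of every resource:

$$Q(\tau,a;B)\succ Q(\tau,a';B)\quad\text{and}\quad Q(\tau,a';B+t\mathbf 1)\succ Q(\tau,a;B).$$

Along a fixed path, each close call needs a separate coincidence in the costs of an untaken move. The optimal path is not fixed. However, if it has few close calls at one scale, it differs in few places from a policy determined by the rounded costs. This leaves few enough candidate paths to halve the number of close calls at the next scale.

**Lemma 4 (Close Calls).** *Let all costs be perturbed. Fix the rewards, a budget $B$, a seed $\omega$, and $\beta\in(0,1)$. Put $J:=\lfloor\log_2H\rfloor+1$ and $\Lambda:=\lceil m^4\phi/\beta^2\rceil$. With probability at least $1-3mJ\beta$, the episode of $\pi_B$ has no $\Lambda^{-J}$-close call.*

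**Theorem 2 (Cost Noise).** *Suppose all costs are perturbed and the reward is adversarial. Then Algorithm 1 is an exact controller, and with probability at least $1-\delta$,*

$$T\le(|M|\phi/\delta)^{O(d\log(2H))}.$$

Proposition 1 and Theorems 1 and 2 immediately give a classification.

**Corollary 2 (Classification).** *Fix $d$. Unless NP has randomized quasi-polynomial algorithms, exact control is possible in smoothed quasi-polynomial time if and only if at most one criterion is adversarial.*

## 5 EXPLICIT POLICIES

Algorithm 1 may be slow on rare episodes. One would prefer to compute, in advance, an optimal policy that is fast on every episode. With one constraint, such a policy usually exists.

**Proposition 2 (Small Policies).** *Let $d=1$ and let the cost be perturbed. For each $(h,s)$, the winner among $Q_h(s,b,\cdot)$ is a step function of $b$ with at most $2HAn\phi$ breakpoints in expectation. With probability at least $1-\delta$, $\pi_B$ is computed by a Boolean circuit of size $\mathrm{poly}(|M|,\phi,1/\delta)$.*

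**Definition 3 (Planner).** A *planner* is a randomized algorithm that takes $M,\phi,\delta$ and runs in time $\mathrm{poly}(|M|,\phi,1/\delta)$. With probability at least $1-\delta$ over the perturbation and its coins, it correctly reports infeasibility or outputs a circuit, from histories to actions, that is an optimal feasible policy.

**Theorem 3 (Hardness of Planning).** *Suppose a planner exists for $d=1$, $S=4$, and $A=2$, with both criteria perturbed. Then every #P function can be computed in bounded-error randomized polynomial time.*

The reduction hides a knapsack instance among random costs. An optimal circuit must resolve exponentially small gaps at unlikely histories. This lets us evaluate a cost distribution function to polynomially many digits, and interpolation then recovers the number of knapsack solutions.

## 6 CONCLUSIONS

Slight noise makes exactly optimal behavior under anytime constraints tractable, while producing an optimal policy in advance remains hard.

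Two limitations suggest further work. With adversarial rewards our bound is quasi-polynomial, and we do not know whether a polynomial bound holds. We also perturb different time steps independently. Stationary models that reuse the same perturbed number need a different argument.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

We use the one-state reductions of McMahan and Zhu (2024, Theorems 1 and 2), scaled into the allowed ranges.

If the reward and a cost are adversarial, the agent takes or skips knapsack item $h$ at time $h$. One optimal episode is then an optimal knapsack solution. If two costs are adversarial, the agent charges the $h$th number of a Partition instance to one of them, and both budgets are half the total. Feasibility then decides Partition.

In either case, give every other cost coordinate budget $H$, so that it never binds. Draw the perturbed entries uniformly, and simulate the controller up to its time bound for $\delta=1/3$. ∎

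## B Proofs for Section 3

### B.1 Proof of Lemma 1

For any monotone $f_0:\mathbb R\to[0,C]$,

$$\int_{\mathbb R}|f_0(z-t)-f_0(z)|\,dz\le Ct.\tag{1}$$

Indeed, over a bounded interval the integral telescopes to a difference of two integrals of $f_0$ over intervals of length $t$.

Pass from $Z$ to $Z-t\mathbf 1$ one coordinate at a time. Conditioned on the other coordinates, each change has expectation at most $\psi Ct$ by (1). This proves the first claim.

For the second, view $\Psi(B-\epsilon v)\in[0,H+1]$ as a function of the at most $And$ perturbed cost entries at $(1,s_0)$. It is nonincreasing. By the shift property, lowering all these entries by $2\epsilon$ gives $\Psi(B+\epsilon v)$. The expected change is at most $And\,\phi(H+1)2\epsilon\le4m\phi\epsilon$. ∎

### B.2 Proof of Lemma 2

By backward induction, $Q(\tau_h,a;B)$ is the best expected remaining reward among continuations that start with $a$ and respect $B$ after steps $h,\dots,H$. Suppose two cost assignments satisfy $c'\le c\le c'+\ell v$. Their cumulative costs differ by at most $H\ell v$, so for every $B$,

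$$Q^c(\tau,a;B)\le Q^{c'}(\tau,a;B)\le Q^c(\tau,a;B+H\ell v).\tag{2}$$

Let $\bar H$ be the least power of two that is at least $H$, and put $\ell:=\eta^2/\bar H$. To obtain $U_\eta$, round the perturbed costs down to multiples of $\ell$, including those in $c(\tau)$, and run (BE). If $\rho=1$, also round each reward and each finite expectation up to a multiple of $\eta/(2\bar H)$. These value roundings add at most $\eta$ in total. To obtain $L_\eta$, reverse all rounding directions. The claimed inequalities follow from (2).

Each perturbed coordinate of the remaining budget takes at most $2H/\ell+1\le5H^2/\eta^2$ values. If all costs are perturbed, we store one number per move and grid point. When $\rho=0$ we use exact arithmetic, with the product of all input denominators as a common denominator.

If one cost coordinate is adversarial, then $\rho=1$. For each move and grid point we store a nondecreasing step function of that coordinate. It has at most $4H^2/\eta+1$ finite values. Each breakpoint is the sum of a subset of the adversarial cost entries, so it has polynomial bit length, and there are at most $2^m$ breakpoints. A backup at one state and grid point shifts and merges at most $AnS$ such lists. This gives the time bound. ∎

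### B.3 Proof of Lemma 3

Fix a move $x=(h,s,a)$ and all rewards except $z:=r_x$. Let $F(z)$ be the optimal value, for $z\in\mathbb R$. The set of feasible deterministic policies is finite and does not depend on $z$. The value of each is affine in $z$, with slope equal to its probability of using $x$. Hence $F$ is convex with slopes in $[0,1]$.

Let $\mu(z)$ be the probability that $\pi_B$, computed with reward $z$, uses $x$. Let $q(z)$ be the probability that it reaches $(h,s)$ with a history $\tau$ such that

$$\pi_B(\tau)\ne a\quad\text{and}\quad Q(\tau,a;B)\ge V(\tau;B)-g.$$

Modify $\pi_B$ to play $a$ at all these histories and to act greedily elsewhere. The new policy only plays actions with finite $Q$-value, so it is feasible. Its value at $z$ is at least $F(z)-gq(z)$, and it uses $x$ with probability $\mu(z)+q(z)$. Evaluating it at $z+2g$, and the unmodified policy at $z-2g$, gives

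$$
\begin{aligned}
F(z+2g)&\ge F(z)-gq(z)+2g(\mu(z)+q(z)),\\
F(z-2g)&\ge F(z)-2g\mu(z).
\end{aligned}
$$

Put $f_0(z):=F(z+2g)-F(z)$. Adding the two inequalities yields

$$gq(z)\le f_0(z)-f_0(z-2g).$$

The function $f_0$ is nondecreasing with values in $[0,2g]$. So (1) gives $\int q\le4g$, and therefore $\mathbb E\,q(r_x)\le4\phi g$. Summing over the $HSA$ moves completes the proof. ∎

### B.4 Proof of Theorem 1

Say that $\eta$ *suffices* if, at that precision, either all $U_\eta(\tau_1,a)$ equal $-\infty$, or some $L_\eta(\tau_1,a)$ is finite and every action in the episode of $\pi_B$ is certified. Algorithm 1 never halves a precision that suffices. We show that

$$\Pr[\eta\text{ does not suffice}]\le16m\phi\eta.\tag{3}$$

Put $G:=\Psi(B^+)-\Psi(B^-)$. Lemma 1 gives $\mathbb E\,G\le4m\phi\eta^2$. If $B^+$ is infeasible, then $\eta$ suffices by Lemma 2. Otherwise run $\pi_{B^+}$ and $\pi_{B^-}$ on the same seed, obtaining histories $\tau_h^+$ and $\tau_h^-$. We exclude two events.

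**First Event.** Some $\tau_h^+$ is a $3\eta$-near tie for $B^+$. Feasibility does not depend on the rewards, so we may condition on the costs and apply Lemma 3. This event has probability at most $12m\phi\eta$.

**Second Event.** Either $B^-$ is infeasible, or

$$X_h:=V(\tau_h^-;B^+)-V(\tau_h^-;B^-)$$

is at least $\eta$ for some $h$. Condition on $M$. If $B^-$ is infeasible, then $G/\eta\ge1$. Otherwise the action played at $\tau_h^-$ is optimal for $B^-$ and has finite $Q$-value for $B^+$. By (BE), $X_h$ is then a nonnegative supermartingale with $X_1=G$. The maximal inequality bounds the probability that it reaches $\eta$ by $G/\eta$. So the event has probability at most $\mathbb E\,G/\eta\le4m\phi\eta$.

**Certificates.** Suppose neither event occurs. Since $B^-$ is feasible, some $L_\eta(\tau_1,a)$ is finite. Assume inductively that $\tau_h^+=\tau_h^-=:\tau$, and let $a:=\pi_{B^-}(\tau)$. Then

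$$Q(\tau,a;B^+)\ge V(\tau;B^-)>V(\tau;B^+)-\eta.$$

Since $\tau$ is not a $3\eta$-near tie, $a=\pi_{B^+}(\tau)$, and the next histories agree. Moreover, for every $a'\ne a$,

$$L_\eta(\tau,a)\ge V(\tau;B^-)-\eta>V(\tau;B^+)-2\eta>Q(\tau,a';B^+)+\eta\ge U_\eta(\tau,a').$$

Thus $a$ is certified, and the common episode is also that of $\pi_B$. This proves (3), and hence termination with probability one.

**Running Time.** Take the largest power of two $\eta\le\delta/(16m\phi)$. Summing the time in Lemma 2 over the precisions down to $\eta$ gives the first bound.

If $d=1$ and the cost is adversarial, then $v=0$. By (3), precision $2^{-k}$ is reached with probability at most $32m\phi2^{-k}$. Therefore

$$\mathbb E\,T\le\sum_{k\ge1}32m\phi\,2^{-k}\min\{2^k,2^m\}\,\mathrm{poly}(|M|,k)\le\phi\cdot\mathrm{poly}(|M|).\qquad∎$$

### B.5 Proof of Corollary 1

By telescoping (BE), the value lost by $\pi$ is

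$$\mathbb E^\pi\sum_h\big(V(\tau_h;B)-Q(\tau_h,a_h;B)\big).$$

Every term is nonnegative, so some term exceeds $g$ with probability at most $\gamma/g$. At the first disagreement of the two episodes, either this happens or $\pi_B$ is at a $g$-near tie. Disagreement thus has probability at most $\gamma/g+4HSA\phi g$. Take $g=\sqrt{\gamma/(4HSA\phi)}$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4

Since $\omega$ is fixed, each action sequence $\alpha$ determines its histories independently of the costs. Let $\mathrm{cc}(\alpha,t)$ count its steps that are $t$-close calls. This count is nondecreasing in $t$. Let $\alpha^*$ be the action sequence of $\pi_B$. Our tie-breaking defines $\alpha^*$ even when $B$ is infeasible.

We claim that, whenever $k$ and $1/\ell$ are positive integers,

$$\Pr\big[\mathrm{cc}(\alpha^*,H\ell)<2k\ \text{ and }\ \mathrm{cc}(\alpha^*,H\ell/\Lambda)\ge k\big]\le(2m+1)\beta.\tag{4}$$

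**Conditioning.** Divide $[-1,1]$ into $2/\ell$ cells of length $\ell$, and reveal the cell of every cost entry. An entry lands in a cell of probability less than $\beta\ell$ with probability at most $2\beta$. So, except with probability $2m\beta$, all conditional densities are at most $\psi:=\phi/(\beta\ell)$. The entries remain independent. Fix such a choice of cells.

**Few Candidates.** Let $\hat\pi$ be the greedy policy for budget $B$ and the costs rounded down to multiples of $\ell$. It is determined by the cells. Suppose a step $(\tau,a)$ of $\alpha^*$ is not an $H\ell$-close call. Then

$$Q(\tau,a;B)\succ Q(\tau,a';B+H\ell\mathbf 1)\quad\text{for all }a'\ne a,$$

and (2) gives $\hat\pi(\tau)=a$. Hence, if $\mathrm{cc}(\alpha^*,H\ell)<2k$, then $\alpha^*$ arises by following $\hat\pi$ with fewer than $2k$ deviations. These sequences form a set of size at most $(HA)^{2k}$ that depends only on the cells.

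**One Candidate.** Fix $\alpha$, times $h_1<\dots<h_k$, and a rival at each of these times. Let $x_i$ be the rival's move at time $h_i$. Let $E_i$ be the event that this rival witnesses a $t$-close call.

The event $E_i$ depends only on the costs of moves taken by $\alpha$ and of moves at times at least $h_i$. Since $x_1$ is untaken, its costs do not affect $E_2,\dots,E_k$. They also do not affect the score of $\alpha_{h_1}$ at time $h_1$.

Condition on all other costs. As a function of the at most $nd$ cost entries $Z$ of $x_1$, let $f(Z)$ indicate that the rival beats $\alpha_{h_1}$ at budget $B$. This function is nonincreasing. By the shift property, the indicator of $E_1$ is $f(Z-t\mathbf 1)-f(Z)$. Lemma 1 gives

$$\Pr[E_1\cap\dots\cap E_k]\le nd\psi t\cdot\Pr[E_2\cap\dots\cap E_k].$$

Repeating the argument bounds the left side by $(nd\psi t)^k$.

**Union Bound.** There are at most $(HA)^k$ choices of times and rivals. With $t=H\ell/\Lambda$, the conditional probability of the event in (4) is at most

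$$\left((HA)^3\,nd\,\frac{\phi H}{\beta\Lambda}\right)^k\le\left(\frac{m^4\phi}{\beta\Lambda}\right)^k\le\beta.$$

This proves (4).

Initially $\mathrm{cc}(\alpha^*,H)\le H<2^J$. Apply (4) with $\ell=\Lambda^{-j}$ and $k=2^{J-j-1}$ for $j=0,\dots,J-1$. Except with probability $3mJ\beta$, we obtain $\mathrm{cc}(\alpha^*,H\Lambda^{-J})<1$. ∎

### C.2 Proof of Theorem 2

Put $\beta:=\delta/(6mJ)$, and let $\eta$ be the largest power of two with $2\eta^2\le\Lambda^{-J}$. By Lemma 1, the probability that $B^+$ is feasible and $B^-$ is not is at most $4m\phi\eta^2\le\delta/2$. By Lemma 4, the episode of $\pi_{B^-}$ has a $2\eta^2$-close call for $B^-$ with probability at most $\delta/2$.

Suppose neither event occurs. If $B^+$ is infeasible, then $\eta$ suffices. Otherwise $B^-$ is feasible. At each step $(\tau,a)$ of its episode, and for each $a'\ne a$,

$$L_\eta(\tau,a)\ge Q(\tau,a;B^-)\succ Q(\tau,a';B^+)\ge U_\eta(\tau,a').$$

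So $\eta$ again suffices. Since $1/\eta=(m\phi/\delta)^{O(J)}$, Lemma 2 gives the time bound. Letting $\delta\to0$ gives termination with probability one. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 2

By (BE), the winner is a right-continuous step function of $b$. Each breakpoint is the sum of a nonempty set of cost entries from distinct times at least $h$, and so lies in $[-H,H]$.

Suppose $a$ wins at $b+t$ but not at $b$. By monotonicity and the shift property, lowering the atoms of $(h,s,a)$ by $t$ would make $a$ win at $b$. By Lemma 1 this has probability at most $n\phi t$. Thus the winners at $b$ and $b+t$ differ with probability at most $An\phi t$. Sum over a grid of mesh $t$ covering $[-H-t,H]$, and let $t\to0$. Fatou's lemma gives the first claim.

Given the breakpoints, evaluating $\pi_B(\tau)$ only requires comparing $B$ with sums of nonempty sets of cost entries. There are at most $2^m$ such sums, each with density at most $\phi$. With probability at least $1-\delta/2$, all lie at distance at least $\delta/(\phi2^{m+2})$ from $B$. Then $O(m+\log(\phi/\delta))$ digits per entry decide all comparisons. Markov's inequality bounds the number of breakpoints by a polynomial except with probability $\delta/2$. ∎

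### D.2 Proof of Theorem 3

A *ladder* of length $\lambda$ and width $N$ consists of $\lambda$ consecutive forced moves. Each has $N$ atoms, drawn independently and uniformly from $[0,1]$. A *route* selects one atom per move. To *plant at $\nu$*, choose a uniformly random route and condition its total cost to lie in $[\nu,\nu+2^{-\lambda}]$.

**Lemma 5 (Planting).** *There is a constant $\lambda_0\ge2$ with the following property. If $\lambda\ge\lambda_0$, $N\ge2$, and $|\nu-\lambda/2|\le3$, planting at $\nu$ changes the law of the ladder's costs by at most $\lambda/\sqrt N$ in total variation.*

*Proof.* By the local central limit theorem, for large $\lambda$ a sum of $\lambda$ uniform variables has density at least $1/\lambda$ within distance $4$ of its mean. So a fixed route hits the window with probability $q\ge2^{-\lambda}/\lambda$.

The likelihood ratio of the planted law is the number of hitting routes divided by $N^\lambda q$. Its second moment is the average of $\Pr[\text{both hit}]/q^2$ over pairs of routes.

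- Disjoint pairs contribute $1$ each.
- Distinct overlapping pairs form at most a $\lambda/N$ fraction. Exposing last an atom used only by the second route gives $\Pr[\text{both hit}]\le q2^{-\lambda}$. So each contributes at most $\lambda$.
- Equal pairs form an $N^{-\lambda}$ fraction, and each contributes $1/q\le\lambda2^\lambda$.

The likelihood ratio therefore has variance at most $\lambda^2/N+\lambda(2/N)^\lambda\le2\lambda^2/N$. Cauchy–Schwarz finishes the proof. ∎

Planting is efficient. Draw the first $\lambda-1$ costs of the route uniformly, draw its total uniformly from the window, and accept if the implied last cost lies in $[0,1]$. This accepts with probability $q2^\lambda\ge1/\lambda$.

**Parameters.** We reduce from #Knapsack, which is #P-hard (see Dyer et al., 1993). Given positive integers $w_1,\dots,w_u,W$, it asks for the number of $e\in\{0,1\}^u$ with $e\cdot w\le W$. Put $\bar w:=1+\sum_iw_i$, and assume $W<\bar w$. Let $\lambda\ge\lambda_0$ be least with $u2^{-\lambda}<1/(2\bar w)$, and set

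$$D:=u\lambda+1,\qquad N:=10^6D^4,\qquad R:=1000D^3N,\qquad\kappa:=\frac1{4N^2R}.$$

Let $K$ be least with $2^K>2^{u+4}(D+1)(4/\kappa)^D$. Set $N':=10^6K^2D^2$ and $\delta:=1/(1000DK)$. The numbers $D,N,R,K,N'$ are polynomial in the input length.

**The cMDP.** The horizon is $H=3K+2$, and the budget is $B=H+K+u\lambda/2+1$. An episode has four parts.

1. The agent traverses a *prefix* ladder of length $2K$ and width $N'$, with equally likely atoms.
2. It chooses *gamble* or *decline*. Declining is followed by forced moves until the end.
3. After a gamble, the transition selects one of two branches, each of length $K$.
   - The *main* branch has $u$ stages. In stage $k$, a fair coin $e_k$ selects one of two ladders of length $\lambda$ and width $N$. The branch ends with $K-u\lambda$ forced padding moves, each with one atom uniform on $[0,1/K]$.
   - The *background* branch has $K$ forced moves. Each has two equally likely atoms, uniform on $u\lambda/(2K)+[0,1/K]$.
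4. Both branches lead to one state, where the agent chooses *collect* or *stop*.

Collecting has one atom, uniform on $[H,H+1]$. A move is forced by giving the other action one atom uniform on $[B+1,B+2]$. Every remaining move has one atom uniform on $[0,1]$. Thus gambling, declining, and stopping are always feasible.

The reward $z$ of declining is uniform on $[0,1]$. The reward of collecting is uniform on $[\frac38,\frac12]$, and that of gambling on $\frac14+[0,\frac1{8H}]$. All other rewards are uniform on $[0,\frac1{8H}]$.

Four states per time step suffice. Before calling the planner we divide all costs and the budget by $B+2$. All densities are then polynomially bounded. We keep the unscaled units below.

Let $p$ list the probability of the main branch and the first $N-1$ atom probabilities of each move in its ladders. This vector has at most $2DN$ coordinates. Let $F(\theta;p)$ be the probability that part 3 costs at most $\theta$. For fixed costs and $\theta$, it is a polynomial in $p$ of degree at most $D$.

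After a prefix of cost $X$, collecting will be affordable exactly when part 3 costs at most

$$\theta:=B-X-c_{\rm gamble}-c_{\rm collect}.$$

Hence

$$Q(\text{gamble})-Q(\text{decline})=g_0(p)+g_1F(\theta;p)-z.\tag{5}$$

Here $g_1=r_{\rm collect}-r_{\rm stop}\in[\frac14,\frac12]$. The term $g_0(p)\in[\frac18,\frac38]$ is the expected reward of gambling and then stopping, minus the rewards that follow declining. Both can be computed efficiently to any precision.

**Hiding the Knapsack.** The reduction draws all rewards except $z$, and all costs outside the ladders. Let $c_{\rm pad}\in[0,1]$ be the total padding cost. Let $\bar\theta\in u\lambda/2+[0,1]$ be the cost of a uniformly random background route. Plant ladder $e\in\{0,1\}$ of stage $k$ at

$$\frac1u\Big(\bar\theta-c_{\rm pad}-\frac{W+1/2}{\bar w}\Big)+\frac{e\,w_k}{\bar w}.$$

Plant the prefix at $B-c_{\rm gamble}-c_{\rm collect}-\bar\theta-2^{-2K}$. Each target is within $3$ of half its ladder's length, so Lemma 5 applies.

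Along the planted routes, a coin vector $e$ gives the main branch a total cost in

$$\bar\theta+\frac{e\cdot w-W-1/2}{\bar w}+[0,u2^{-\lambda}].$$

This is at most $\bar\theta$ exactly when $e\cdot w\le W$. Let $p^*$ be the $0/1$ vector that selects the main branch and its planted routes with certainty. Then $2^uF(\bar\theta;p^*)$ is the required count.

The planted prefix route is a known history $\tau^*$ of positive probability. At $\tau^*$ we have $\theta\in[\bar\theta,\bar\theta+2^{-2K}]$.

**Hiding the Routes.** Let $\bar p$ make the two branches equally likely and the atoms of each ladder move equally likely. Draw $\zeta$ with independent coordinates uniform on $\{1,\dots,R\}$. For $i=0,\dots,D$, set

$$p_i:=\frac{\bar p+\kappa(\zeta+ip^*)}{1+i\kappa}=(1-t_i)p_0+t_ip^*,\qquad t_i:=\frac{i\kappa}{1+i\kappa}.$$

Each $p_i$ gives all atoms positive probability and gives the background probability at least $1/4$. This remains true if the term $ip^*$ is dropped.

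Fix $i$. In the *ideal experiment* we omit all planting and drop that term. The instance is then a perturbed cMDP, and $p_i$ is independent of its costs and rewards. Given the instance, $\bar\theta$ is the cost of a uniformly random background route.

Shifting one coordinate of $\zeta$ by at most $D$ changes its law by at most $D/R$. Together with Lemma 5, this shows that the joint law of the costs, the rewards, $\bar\theta$, and $p_i$ is within total variation

$$\Delta:=\frac{2D}{\sqrt N}+\frac{2K}{\sqrt{N'}}+\frac{2D^2N}{R}=\frac6{1000D}$$

of its ideal law.

**Evaluating $F$.** We locate

$$y_i:=g_0(p_i)+g_1F(\bar\theta;p_i)\in[\tfrac18,\tfrac78]$$

by bisection. Draw $\xi$ uniformly from $[0,1]$ and start from $[\xi-1,\xi+1]$. Draw the planner's coins once. In rounds $j=0,\dots,K$, let $z$ be the current midpoint. If $z\notin[0,1]$, its comparison with $y_i$ is known. Otherwise run the planner with probabilities $p_i$, decline reward $z$, and error $\delta$, and evaluate its circuit at $\tau^*$. Keep the upper half if it gambles and the lower half otherwise.

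Let $\mathcal B\subseteq[0,1]$ be the set of $z$ for which the planner fails. Consider two events.

- **(a)** Some route of part 3 has cost in $(\bar\theta,\bar\theta+2^{-2K}]$.
- **(b)** For some $j\le K$, a point of $\mathcal B\cap(\xi+2^{-j}\mathbb Z)$ is within $2^{-j}$ of $y_i$.

Suppose neither occurs. Then $F(\theta;p_i)=F(\bar\theta;p_i)$ at $\tau^*$. By induction, the query in round $j$ lies in $\xi+2^{-j}\mathbb Z$ and within $2^{-j}$ of $y_i$, so the planner succeeds. An optimal policy maximizes $Q$ at every history it reaches with positive probability. By (5), the retained half therefore contains $y_i$. We learn $y_i$ to within $2^{-K}$.

Neither event refers to the planted routes, so we may bound both in the ideal experiment and add $\Delta$.

For (a), part 3 has at most $2^K+(2N^\lambda)^u\le2^{K+1}$ routes. Every route other than the one defining $\bar\theta$ uses an atom outside that route, with density at most $K$. So (a) has probability at most $K2^{1-K}$.

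For (b), the planner's guarantee gives $\mathbb E|\mathcal B|\le\delta$, where $|\cdot|$ is Lebesgue measure. Condition on the instance apart from $z$, and on the planner's coins. This fixes $\mathcal B$. Almost surely the background routes have distinct costs, and each contributes at least $2^{-K}/4$ to $F$. The $2^K$ equally likely values of $y_i$ are thus at least $2^{-K}/16$ apart. For every $z$ and $j\le K$,

$$\Pr[|y_i-z|\le2^{-j}]\le(32\cdot2^{K-j}+1)2^{-K}\le33\cdot2^{-j}.$$

A measurable set $E$ contains $2^j|E|$ points of $\xi+2^{-j}\mathbb Z$ in expectation. So the expected number of offending points at level $j$ is at most $33|\mathcal B|$. Hence (b) has probability at most $33(K+1)\delta$.

All $D+1$ searches therefore succeed except with probability

$$(D+1)\big(\Delta+K2^{1-K}+33(K+1)\delta\big)<1/4.$$

**Interpolation.** We now know each $F(\bar\theta;p_i)$ to within $8\cdot2^{-K}$. These are the values at $t_0,\dots,t_D$ of

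$$t\mapsto F(\bar\theta;(1-t)p_0+tp^*),$$

a polynomial of degree at most $D$. The nodes lie in $[0,1]$ and are at least $\kappa/4$ apart. Lagrange interpolation at $t=1$ has error at most

$$8(D+1)(4/\kappa)^D2^{-K}<2^{-u-1}.$$

Multiplying by $2^u$ and rounding gives the exact count.

**Finite Precision.** Every sampled cost and reward is an explicit affine function of polynomially many uniform variables. Each of them, and each quantity tested during rejection sampling, has density at most $2^{\mathrm{poly}}$. So, except with exponentially small probability, polynomially many random bits determine all acceptance tests and all digits the planner reads. Stopping each rejection sampler after polynomially many trials adds another exponentially small error. The reduction thus runs in polynomial time and succeeds with probability at least $2/3$. ∎
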